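# COMPARISON THEOREMS FOR MULTIPLICATIVE SCHWARZ ITERATIONS WITH SYMMETRIC SEMIDEFINITE M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative Schwarz iterations are compared for linear systems with a symmetric, possibly singular, M-matrix, such as a graph Laplacian. The subdomain matrices are assumed to be nonsingular, and the local solvers are exact or belong to a class of M-splittings. It is shown that adding overlap, merging blocks, inserting steps, or improving the local solvers can raise the convergence factor $\gamma$ of the symmetrized iteration by at most $(1-\gamma)^2$. This holds for any number of subdomains in any order, and the exponent is sharp. With an arbitrary coarse space, $1-\gamma$ is at worst halved. With exact local solvers, the effective condition number of symmetrized multiplicative Schwarz exceeds that of additive Schwarz by at most one. These results follow from one estimate, which turns entrywise inequalities into inequalities in the positive semidefinite order. It also shows that, for Dirichlet forms with coercive local problems, the Schwarz iterates form a Cauchy sequence in energy for every ordering.

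**Key words.** multiplicative Schwarz, additive Schwarz, singular M-matrices, graph Laplacians, comparison theorems, overlap, coarse grid correction, products of projections

**AMS subject classifications.** 65F10, 65F08, 65N55, 47A63

## 1. Introduction

One expects a Schwarz method to converge faster when the subdomains overlap more, when the blocks are larger, or when the local problems are solved more accurately. For nonsingular M-matrices there are comparison theorems to this effect, in weighted max norms [2]; see also [17]. For symmetric positive semidefinite matrices, Nabben and Szyld [18] gave such theorems for damped additive Schwarz. In each of the three cases they pointed out that the multiplicative analogue is false [18, sections 6–8], [22].

This leaves open how large the failure can be, in particular for the discrete Neumann and periodic problems which motivate [18]. The standard discretizations of these problems are singular M-matrices, but Perron–Frobenius theory does not settle the matter. The spectral radius is one, and the classical comparison theorems fail for the subdominant eigenvalue [9]; the known substitutes need additional cone conditions or a special structure [5], [16]. Nonnegativity arguments also break down once a general coarse grid correction is added. One can pass through the additive method, using [7] or [23, Ch. 2], but this loses factors which grow with the number of colors or of subdomains. For a recent qualitative comparison, in the language of Gibbs samplers, see [15].

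In this paper we answer the question for symmetric M-matrices $A$. We assume that the subdomain matrices are nonsingular and that the local solvers are exact or, more generally, admissible in the sense of Definition 2.1. Let $M$ be the symmetrized multiplicative Schwarz preconditioner, and let $\hat M$ be the one obtained after any of the improvements mentioned above. We show that

$$\hat M\preceq M+A \tag{1.1}$$

(section 5). This compares all the eigenvalues, and for the convergence factors it gives

$$\hat\gamma\le\gamma+\frac{(1-\gamma)^2}{2-\gamma}. \tag{1.2}$$

No constant depends on the graph, the coefficients, the subdomains, or their order. For every $\gamma\in(0,1)$ there is a graph Laplacian with $\hat\gamma>\gamma+(1-\gamma)^2/9$. For general positive definite matrices, in contrast, one can have $\gamma=0$ and $\hat\gamma$ arbitrarily close to one.

The estimate behind (1.1), proved in section 4, has other consequences. For exact local solvers it gives $M\preceq A+qM_{AS}$, where $M_{AS}$ is the additive Schwarz preconditioner and $q$ is the largest number of subdomains sharing an unknown (section 6). Thus the logarithmic and coloring factors of the general theory disappear for this class of matrices. Both comparisons extend, with a factor two, to two-level methods with any coarse space (section 7). We also bound the displacement produced by any sequence of steps by the energy it removes. The constant is universal, so that the bound passes to infinite dimensions (section 8). Symmetric H-matrices are treated in section 9.

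Some of our tools are known. The entrywise inequalities of section 3 are of the kind used in [2] and [17], and are analogous to the censoring inequality of Peres and Winkler [20]. Lemma 4.1 is a discrete Lewy–Stampacchia inequality [14], and (4.3) is a one-step form of the Xu–Zikatanov identity [13], [24]. What is new, to our knowledge, is the passage from the entrywise order to the semidefinite order.

We remark that our results concern the energy seminorm of a sweep and the spectrum of the symmetrized sweep. We do not compare the subdominant eigenvalues of unsymmetrized sweeps.

## 2. The algebraic representation and notation

The symbols $\le$ and $|\cdot|$ are understood entrywise, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. Unless otherwise stated, $A\in\mathbb R^{n\times n}$ is a *symmetric M-matrix*, i.e., $A\succeq O$ and its off-diagonal entries are nonpositive. We write $\|x\|_A=(x^TAx)^{1/2}$, and we use the same symbol for the induced operator seminorm.

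A subdomain is a set $S_i\subseteq\{1,\dots,n\}$, with Boolean restriction operator $R_i$. We always assume that $A_i=R_iAR_i^T$ is nonsingular. If $A$ is irreducible, this holds for every proper subset [3, Ch. 6].

**DEFINITION 2.1.** *A local solver $\tilde A_i$ is admissible if its off-diagonal entries are nonpositive and $\tilde A_i=A_i+F_iF_i^T$ for some, possibly rectangular, matrix $F_i\ge O$.*

The exact solver $\tilde A_i=A_i$ is admissible. So is any regularization of it by a nonnegative diagonal matrix. So is any matrix obtained by dropping pairs of off-diagonal entries and adding their moduli to the diagonal, since this adds terms $|a_{jk}|(e_j+e_k)(e_j+e_k)^T$. An admissible solver is a nonsingular M-matrix, and thus $\tilde A_i^{-1}\ge O$ [3].

By a *step* we mean a matrix $Q_i=R_i^T\tilde A_i^{-1}R_i$ with $\tilde A_i$ admissible. The empty subdomain gives the step $O$. Omitting the index, we define

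$$H=I-QA,\qquad \bar Q=2Q-QAQ,\qquad E=R^TF,\qquad K=-RA(I-R^TR).$$

Then $Q,E,K\ge O$. The vector $Hx$ agrees with $x$ outside $S$, and

$$\tilde A R H x=FE^Tx+Kx. \tag{2.1}$$

Hence $H\ge O$. Direct calculation gives

$$\bar Q=Q+QEE^TQ=Q+HQ=Q+QH^T, \tag{2.2}$$

$$H^TA=AH,\qquad \bar QH^T=H\bar Q,\qquad \bar QA=I-H^2. \tag{2.3}$$

By (2.2), $\bar Q\succeq Q\succeq O$, and the range of $\bar Q$ consists of all vectors supported in $S$.

A *sweep* is a finite list of steps $\mathcal S=(Q_1,\dots,Q_p)$, in which subdomains may be repeated. It is *complete* if its subdomains cover $\{1,\dots,n\}$. We define $G=G_p$ by

$$G_0=O,\qquad G_i=G_{i-1}+Q_i(I-AG_{i-1}). \tag{2.4}$$

One multiplicative Schwarz iteration for $Ax=b$ is $x\mapsto x+G(b-Ax)$, and

$$T:=I-GA=H_p\cdots H_1,\qquad I-AG=H_p^T\cdots H_1^T\ge O. \tag{2.5}$$

A sweep with matrix $G$, followed by one with matrix $G'$, has the matrix $G+G'-G'AG$. By induction, the reversed sweep has the matrix $G^T$. Thus the symmetrized sweep $(Q_1,\dots,Q_p,Q_p,\dots,Q_1)$ has the matrix

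$$B=G+G^T-G^TAG,$$

and its iteration matrix is $T_{SMS}=I-BA$. Expanding $\|x-GAx\|_A^2$, we obtain

$$\|x\|_A^2-\|Tx\|_A^2=(Ax)^TB(Ax). \tag{2.6}$$

Let $G'$ and $B'$ correspond to $(Q_2,\dots,Q_p)$. Then $G=Q_1+G'H_1^T$, whence

$$B=\bar Q_1+H_1B'H_1^T. \tag{2.7}$$

It follows that $B\succeq O$. If $r^TBr=0$, then $R_1r=0$, so $H_1^Tr=r$ and $r^TB'r=0$. By induction, $B\succ O$ for a complete sweep, and in this case we write $M=B^{-1}$.

By (2.6), $ABA\preceq A$. For a complete sweep, the eigenvalues of $M^{-1}A$ therefore lie in $[0,1]$, and zero has multiplicity $\dim\mathcal N(A)$. The convergence factor $\gamma(T_{SMS})$ is the largest eigenvalue of $T_{SMS}$ different from one, and (2.6) shows that it equals $\|T\|_A^2$. For an iteration matrix $X$ with $\|X\|_A<1$ we put

$$\kappa(X)=\frac1{1-\|X\|_A^2}.$$

Thus $\kappa(T)$ is the reciprocal of the smallest positive eigenvalue of $M^{-1}A$. With exact local solvers the largest eigenvalue is one, and $\kappa(T)$ is the effective condition number of $M^{-1}A$.

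## 3. Entrywise comparisons

Throughout, a hat denotes the quantities associated with a second sweep $\hat{\mathcal S}$.

**LEMMA 3.1.** *Let $\mathcal S$ and $\hat{\mathcal S}$ have the same length, and let $Q_i\le\hat Q_i$ for all $i$. Then $O\le G\le\hat G$ and $O\le B\le\hat B$.*

*Proof.* By (2.4) and (2.5), $G\ge O$. Moreover,

$$\hat G_i-G_i=H_i(\hat G_{i-1}-G_{i-1})+(\hat Q_i-Q_i)(I-A\hat G_{i-1}),$$

and $G\le\hat G$ follows by induction. The same argument applies to the symmetrized sweeps. ∎

We say that $\hat{\mathcal S}$ *dominates* $\mathcal S$ if $B\le\hat B$.

**PROPOSITION 3.2.** *The sweep $\hat{\mathcal S}$ dominates $\mathcal S$ if it is obtained from $\mathcal S$ by any succession of the following operations:*

(a) *inserting a step at any position;*

(b) *replacing a step on $S_i$ by the exact step on a subdomain $\hat S_i\supseteq S_i$;*

(c) *replacing consecutive steps by one exact step on a subdomain containing all of theirs;*

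(d) *replacing $\tilde A_i$ by an admissible solver $\bar A_i\le\tilde A_i$.*

*Proof.* We use Lemma 3.1 in each case. For (a), note that inserting the step $O$ does not change $G$. In (b), the matrix $\hat Q_iA$ is the identity on vectors supported in $\hat S_i$. Hence $\hat Q_iAQ_i=Q_i$, and by transposition $\hat Q_i-Q_i=H_i\hat Q_i\ge O$. For (c), apply (b) to each of the steps, and note that repeating an exact step does not change $G$. For (d), we have $\bar A_i^{-1}-\tilde A_i^{-1}=\bar A_i^{-1}(\tilde A_i-\bar A_i)\tilde A_i^{-1}\ge O$. ∎

By (2.6), domination compares the energy removed from errors whose residuals have one sign. This is of no direct use for a singular graph Laplacian, since the entries of every residual add up to zero.

## 4. From the entrywise to the semidefinite order

We show in this section that, after a correction of small energy, the signs of a residual can be ignored. We begin with two auxiliary results.

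**LEMMA 4.1.** *Let $\tilde A$ be a nonsingular symmetric M-matrix. Let $|\varphi|\le\psi$, $\tau\ge0$, and $h:=\tilde A^{-1}(\psi-\tau)\ge0$. Then there exists $\eta$ with $|\eta|\le\tau$ and $|\tilde A^{-1}(\varphi-\eta)|\le h$.*

*Proof.* Let $z$ minimize $\frac12z^T\tilde Az-\varphi^Tz$ subject to $|z|\le h$, and let $\eta=\varphi-\tilde Az$. If $\eta_j>0$, then $z_j=h_j$. The vector $h-z$ is then nonnegative and vanishes at $j$, so that $(\tilde A(h-z))_j\le0$. Hence

$$\eta_j=\varphi_j-(\tilde Az)_j\le\psi_j-(\tilde Ah)_j=\tau_j.$$

If $\eta_j<0$, then $z_j=-h_j$, and the same argument with $h+z$ gives $-\eta_j\le\tau_j$. ∎

**LEMMA 4.2.** *Let $Q$ be a step. Let $|v|\le g$, $\sigma\ge0$, $g\ge Q\sigma$, and $g':=Hg-\bar Q\sigma\ge0$. Then there exists $\omega$ such that*

$$|Hv-\bar Q\omega|\le g',\qquad \omega^T\bar Q\omega\le\sigma^T\bar Q\sigma. \tag{4.1}$$

*Proof.* Let $\beta=E^TQ\sigma$. Then $0\le\beta\le E^Tg$ and $|E^Tv|\le E^Tg$. Define $\zeta_j=\beta_j(E^Tv)_j/(E^Tg)_j$, with $\zeta_j=0$ if the denominator vanishes. Then

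$$|\zeta|\le\beta,\qquad |E^Tv-\zeta|\le E^Tg-\beta.$$

Consequently, the vectors

$$\varphi=F(E^Tv-\zeta)+Kv,\qquad \psi=F(E^Tg-\beta)+Kg$$

satisfy $|\varphi|\le\psi$. By (2.1) and (2.2), $\tilde ARg'=\psi-R\sigma$. Lemma 4.1 gives a vector $\eta$ with $|\eta|\le R\sigma$ and $|\tilde A^{-1}(\varphi-\eta)|\le Rg'$.

Let $\xi=R^T\eta$, so that $|\xi|\le\sigma$. The vector $Q\xi+QE\zeta$ is supported in $S$, and so it equals $\bar Q\omega$ for some $\omega$. By (2.1), $\tilde AR(Hv-\bar Q\omega)=\varphi-\eta$. This proves the first inequality of (4.1) on $S$. Outside $S$ that inequality reads $|v|\le g$. Finally, using (2.2) and $Q\ge O$,

$$\begin{aligned}
\omega^T\bar Q\omega&=2\omega^T(Q\xi+QE\zeta)-\omega^T\bar Q\omega\\
&=\big(2\omega^TQ\xi-\omega^TQ\omega\big)+\big(2\zeta^TE^TQ\omega-\|E^TQ\omega\|_2^2\big)\\
&\le\xi^TQ\xi+\|\zeta\|_2^2\le\sigma^TQ\sigma+\|\beta\|_2^2=\sigma^T\bar Q\sigma. \qquad ∎
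\end{aligned}$$

For a sweep with symmetrized matrix $B$, we define

$$\Phi_B(r,v)=2r^Tv-r^TBr-v^TAv.$$

**LEMMA 4.3.** *Let $\rho\ge0$ and $|v|\le B\rho$. Then, for every $r\in\mathbb R^n$,*

$$\Phi_B(r,v)\le\Phi_B(\rho,B\rho)\le\rho^TB\rho. \tag{4.2}$$

*Proof.* The second inequality holds since $\Phi_B(\rho,B\rho)=\rho^TB\rho-\|B\rho\|_A^2$. We prove the first by induction on the number of steps. For the empty sweep, $B=O$ and $v=0$, and there is nothing to prove. Otherwise write $B=\bar Q+HB'H^T$, as in (2.7).

We first show that for all $r,v,\omega$,

$$\Phi_B(r,v)=\Phi_{B'}(H^Tr,\,Hv-\bar Q\omega)+\omega^T\bar Q\omega-d^T\bar Qd,\qquad d=r-Av-H^T\omega. \tag{4.3}$$

To that end, let $z=Hv-\bar Q\omega$ and $w=Av+H^T\omega$. By (2.3), $v-Hz=\bar Qw$, and therefore

$$\begin{aligned}
\Phi_B(r,v)-\Phi_{B'}(H^Tr,z)&=2r^T\bar Qw-r^T\bar Qr+z^TAz-v^TAv\\
&=-d^T\bar Qd+w^T\bar Qw+z^TAz-v^TAv.
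\end{aligned}$$

Again by (2.3), we have

$$A\bar QA+H^TAH=A,\qquad H\bar QH^T+\bar QA\bar Q=\bar Q,\qquad A\bar QH^T=H^TA\bar Q.$$

Hence $w^T\bar Qw+z^TAz=v^TAv+\omega^T\bar Q\omega$, and (4.3) follows.

Next, define

$$g=B\rho,\qquad \rho'=H^T\rho,\qquad g'=B'\rho',\qquad \sigma=(I-AB')\rho'.$$

These vectors are nonnegative; for $\sigma$ we apply (2.5) to the symmetrization of the shorter sweep. Using (2.2) and $\sigma=\rho'-Ag'$, we obtain in turn

$$\begin{aligned}
g&=Q\rho+Q\rho'+Hg'=Q\rho+g'+Q\sigma,\\
Hg&=Q\rho'+Hg'+HQ\sigma=g'+\bar Q\sigma,\\
\rho-Ag&=\rho'-Ag'-AQ\sigma=H^T\sigma.
\end{aligned}$$

By the last two identities, (4.3) with $(r,v,\omega)=(\rho,g,\sigma)$ has $d=0$ and reads

$$\Phi_B(\rho,g)=\Phi_{B'}(\rho',g')+\sigma^T\bar Q\sigma. \tag{4.4}$$

By the first two identities, the hypotheses of Lemma 4.2 hold. Let $\omega$ satisfy (4.1). Since $|Hv-\bar Q\omega|\le B'\rho'$, the induction hypothesis and (4.3) give

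$$\Phi_B(r,v)\le\Phi_{B'}(\rho',g')+\sigma^T\bar Q\sigma.$$

By (4.4), this completes the proof. ∎

We can now prove the main estimate.

**THEOREM 4.4.** *Let $A$ be a symmetric M-matrix, and let $B$ be the symmetrized matrix of any sweep. Then every $r\in\mathbb R^n$ can be written as $r=Ay+s$ with*

$$y^TAy+|s|^TB|s|\le r^TBr. \tag{4.5}$$

*Proof.* The function $f(s)=|s|^TB|s|$ is convex, since $t\mapsto t^TBt$ is convex and is nondecreasing in each entry for $t\ge0$. Its directional derivative at $s$ in the direction $e$ is

$$2\sum_{s_j\ne0}\operatorname{sign}(s_j)(B|s|)_je_j+2\sum_{s_j=0}(B|s|)_j|e_j|.$$

Thus every subgradient of $f$ at $s$ has the form $2v$, with

$$|v|\le B|s|,\qquad s^Tv=|s|^TB|s|. \tag{4.6}$$

The convex function $J(y)=y^TAy+f(r-Ay)$ is invariant under translations by $\mathcal N(A)$ and is coercive on $\mathcal N(A)^\perp$. Let $y$ be a minimizer, and let $s=r-Ay$. The optimality condition gives $Ay=Av$ for some $v$ satisfying (4.6). Therefore

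$$v^TAv=y^TAv=y^TAy,\qquad r^Tv=y^TAv+s^Tv=J(y).$$

Lemma 4.3 with $\rho=|s|$ now yields

$$2J(y)-r^TBr-y^TAy\le|s|^TB|s|,$$

i.e., $J(y)\le r^TBr$. ∎

The left-hand side of (4.5) is monotone in the entries of $B$. This gives the comparison principle used in the rest of the paper.

**COROLLARY 4.5.** *Let $A$ and $B$ be as in Theorem 4.4, and let $C\succeq O$ be any symmetric matrix with $|C|\le B$.*

(i) *If $C\succ O$, then $B\succ O$ and $B^{-1}\preceq C^{-1}+A$.*

(ii) *If $ACA\preceq cA$, then $C\preceq(1+c)B$.*

*Proof.* Let $r=Ay+s$ be as in (4.5). Since $s^TCs\le|s|^TB|s|$, we have $y^TAy+s^TCs\le r^TBr$. In case (i), for every $v$,

$$2r^Tv\le y^TAy+v^TAv+s^TCs+v^TC^{-1}v\le r^TBr+v^T(C^{-1}+A)v.$$

Taking $v=(C^{-1}+A)^{-1}r$ gives $B\succeq(C^{-1}+A)^{-1}$. In case (ii), the triangle and Cauchy–Schwarz inequalities give

$$r^TCr\le\big((s^TCs)^{1/2}+c^{1/2}\|y\|_A\big)^2\le(1+c)\,r^TBr. \qquad ∎$$

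## 5. Varying the overlap, the blocks, and the local solvers

By Proposition 3.2, the following theorem covers the three situations for which multiplicative comparisons are missing in [18].

**THEOREM 5.1.** *Let $A$ be a symmetric M-matrix, and let the sweep $\hat{\mathcal S}$ dominate $\mathcal S$. Then $B\preceq2\hat B$, and for every $x$,*

$$\|x\|_A^2-\|\hat Tx\|_A^2\ \ge\ \tfrac12\big(\|x\|_A^2-\|Tx\|_A^2\big). \tag{5.1}$$

*If in addition $\mathcal S$ is complete, then $\hat M\preceq M+A$, and the eigenvalues, taken in increasing order, satisfy*

$$\lambda_j(\hat M^{-1}A)\ge\frac{\lambda_j(M^{-1}A)}{1+\lambda_j(M^{-1}A)},\qquad j=1,\dots,n. \tag{5.2}$$

*In particular, $\kappa(\hat T)\le\kappa(T)+1$, and (1.2) holds for $\gamma=\gamma(T_{SMS})$ and $\hat\gamma=\gamma(\hat T_{SMS})$.*

*Proof.* Apply Corollary 4.5 to the sweep $\hat{\mathcal S}$, with $C=B$. Part (ii) with $c=1$ gives $B\preceq2\hat B$, and (5.1) follows from (2.6). Part (i) gives $\hat M\preceq M+A$. Thus, with $t=x^TAx/x^TMx$, we have $x^TAx/x^T\hat Mx\ge t/(1+t)$, and (5.2) follows from the Courant–Fischer theorem. For $j=\dim\mathcal N(A)+1$ it says that $1-\hat\gamma\ge(1-\gamma)/(2-\gamma)$, which is equivalent to each of the last two assertions. ∎

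If $\hat{\mathcal S}$ arises from a complete sweep $\mathcal S$ as in Proposition 3.2, the same is true of their $k$-fold repetitions. Hence we also have $\|\hat T^k\|_A^2\le1/(2-\|T^k\|_A^2)$ for all $k$.

The next example shows that the term of order $(1-\gamma)^2$ is needed for every value of $\gamma$. We have not determined the best constant in front of it.

*Example 5.2.* Let $A$ be the Laplacian of the cycle $1,2,3,4$ with unit weights, together with the edges $\{1,5\}$ and $\{3,6\}$ of weight $t>0$. Use exact solvers on

$$S_1=\{2,4,5,6\},\qquad S_2=\{2\},\qquad S_3=\{1,3\},$$

and enlarge only the second subdomain, to $\hat S_2=\{1,2\}$.

The range of the projection $H_1$ is spanned by the constant vector and $u=(1,0,-1,0,1,-1)^T$, and $\|u\|_A^2=4$. Hence $\gamma=\|Tu\|_A^2/4$ and $\hat\gamma=\|\hat Tu\|_A^2/4$. If $(x_2,x_4,x_5,x_6)=(a,0,1,-1)$, then

$$\|H_3x\|_A^2=\frac{4t+2(t+1)a^2}{t+2}.$$

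For $x=H_2u$ we have $a=0$, while for $x=\hat H_2u$ we have $a=-2/(2t+3)$. Therefore

$$\gamma=\frac t{t+2},\qquad \frac{\hat\gamma-\gamma}{(1-\gamma)^2}=\frac{(t+1)(t+2)}{8(t+1)(t+2)+2}>\frac19.$$

Some hypothesis on the entries of $A$ is also needed, as the familiar construction with slowly rotating lines shows.

*Example 5.3.* Let $n\ge3$, $\delta=\pi/(2n-2)$, and $\varepsilon=1/(2n-2)^2$. Define $A\succ O$ by

$$(A^{-1})_{jk}=\cos((j-k)\delta)+\varepsilon\delta_{jk},$$

where $\delta_{jk}$ is the Kronecker symbol. Let $\hat S_j$ consist of all indices except $j$. Let $S_1=\hat S_1$, $S_n=\hat S_n$, and $S_j=\hat S_j\setminus\{1\}$ for $1<j<n$, and use exact solvers.

Then $\hat H_j$ is the $A$-orthogonal projection onto the line spanned by $f_j=A^{-1}e_j$, and $f_j^TAf_k=(A^{-1})_{jk}$. We have $H_jf_1=f_1$ for $j<n$ and $H_nf_1=0$, so that $T=O$. On the other hand, $\|\hat T\|_A=(\cos\delta/(1+\varepsilon))^{n-1}$, whence

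$$1-\|\hat T\|_A^2\le(n-1)(\delta^2+2\varepsilon)<\frac3{n-1}.$$

Thus adding at most one unknown to each subdomain turns a direct solver into an iteration with $\kappa(\hat T)>(n-1)/3$.

## 6. Comparison with additive Schwarz

Consider a complete sweep with exact local solvers. Let $P_i=Q_iA$ and $M_{AS}^{-1}=\sum_{i=1}^pQ_i$, which is positive definite. Denote by $\mu_{\min}$ and $\mu_{\max}$ the extreme nonzero eigenvalues of $M_{AS}^{-1}A$, and by $q$ the largest number of the sets $S_1,\dots,S_p$ containing a common index.

For general positive definite matrices, $\kappa(T)$ is bounded by a constant times $(\mu_{\max}\log2p)^2/\mu_{\min}$ [7], and a logarithmic loss cannot be avoided [19]. The bounds based on coloring are quadratic in the number of colors [23, Ch. 2]. For M-matrices we obtain the following.

**THEOREM 6.1.** *Let $A$ be a symmetric M-matrix. For every complete sweep with exact local solvers, in any order,*

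$$M\preceq A+qM_{AS},\qquad \kappa(T)\le1+\frac q{\mu_{\min}}\le1+\frac{\mu_{\max}}{\mu_{\min}}. \tag{6.1}$$

*Proof.* By Proposition 3.2(a), the sweep dominates each of its single steps, so that $Q_i\le B$. Row $j$ of $Q_i$ vanishes unless $j\in S_i$. Hence $C=q^{-1}M_{AS}^{-1}$ satisfies $O\le C\le B$, and Corollary 4.5(i) gives the first assertion. The Courant–Fischer theorem then gives $1/\kappa(T)\ge\mu_{\min}/(q+\mu_{\min})$.

Finally, let $j$ lie in $q$ subdomains. For these subdomains $P_ie_j=e_j$, so that $e_j^TAM_{AS}^{-1}Ae_j\ge q\,e_j^TAe_j>0$. Thus $q\le\mu_{\max}$. ∎

Neither coefficient in the first inequality of (6.1) can be reduced. For the Laplacian of a single edge, with $S_1=\{1\}$ and $S_2=\{2\}$, we have $q=1$, $M_{AS}=I$, and $M=A+e_2e_2^T$, and equality holds on $e_2$. Repeating each step $q$ times in succession gives the same example for every $q$.

## 7. Two-level schemes

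Let $R_0$ be any real matrix with $R_0AR_0^T$ nonsingular, and let $P_0=R_0^T(R_0AR_0^T)^{-1}R_0A$. No sign condition is imposed on $R_0$ or on the coarse matrix. The two-level multiplicative method has the iteration matrix $T(I-P_0)$. Its sharp analysis requires comparisons of smoothers in the semidefinite order [4], [12], and these are what sections 5 and 6 provide.

**THEOREM 7.1.** *Let $A$ be a symmetric M-matrix, and let $\mathcal S$ be a complete sweep.*

(i) *If $\hat{\mathcal S}$ dominates $\mathcal S$, then $\kappa(\hat T(I-P_0))\le2\kappa(T(I-P_0))$.*

(ii) *If the local solvers are exact, then $\kappa(T(I-P_0))\le2\nu_{\max}/\nu_{\min}$, where $\nu_{\min}$ and $\nu_{\max}$ are the extreme nonzero eigenvalues of the two-level additive operator $\sum_{i=0}^pP_i$.*

*Proof.* We may assume that $\|I-P_0\|_A\neq0$. Since $P_0$ is an $A$-orthogonal projection,

$$\frac1{\kappa(T(I-P_0))}=\min\big\{\|x\|_A^2-\|Tx\|_A^2:\ P_0x=0,\ \|x\|_A=1\big\}.$$

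Thus (i) follows from (5.1). For (ii), note that $A\preceq\mu_{\max}M_{AS}$ and $q\le\mu_{\max}\le\nu_{\max}$. Hence (6.1) gives $M\preceq2\nu_{\max}M_{AS}$. If $P_0x=0$ and $\|x\|_A=1$, then

$$(Ax)^TB(Ax)\ge\frac1{2\nu_{\max}}\,x^TA\sum_{i=0}^pP_ix\ge\frac{\nu_{\min}}{2\nu_{\max}},$$

and (2.6) completes the proof. ∎

We mention that two-level methods are not monotone in the overlap even for nonsingular M-matrices. To see this, replace $A$ by $A+\varepsilon I$ in Example 5.2, take the constant vectors as the coarse space, and let $\varepsilon\to0$.

## 8. Arbitrary orderings and the infinite dimensional case

Inequalities which bound the displacement of a product of projections by its loss of energy go back to Halperin [8] and Sakai [21], with constants depending on the product. In a general Hilbert space no uniform constant exists, even for three subspaces. Indeed, products taken in arbitrary order converge weakly [1] but may diverge in norm [10], [11]. For M-matrices the situation is different.

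**THEOREM 8.1.** *Let $A$ be a symmetric M-matrix. For every sweep and every $x$,*

$$\|x-Tx\|_A^2\le5\big(\|x\|_A^2-\|Tx\|_A^2\big). \tag{8.1}$$

*Proof.* Since $B=G+G^T(I-AG)$, we have $O\le G\le B$, and by symmetry $G^T\le B$. Hence $C=G^TAG=G+G^T-B$ satisfies $|C|\le B$. Moreover, $x^TACAx=\|x-Tx\|_A^2\le4\|x\|_A^2$. Corollary 4.5(ii) gives $G^TAG\preceq5B$, and (8.1) follows from (2.6). ∎

Since the constants do not depend on $n$, we can pass to the limit. Let $\Omega\subset\mathbb R^d$ be bounded and open. Let $a$ be a closed, densely defined, symmetric, nonnegative form on $L^2(\Omega)$, with domain $\mathcal F$, whose resolvents preserve positivity. Every Dirichlet form is of this kind. We abbreviate $a(u,u)$ by $a(u)$.

For a measurable set $\Omega_i\subset\Omega$, let $V_i$ consist of the functions in $\mathcal F$ which vanish almost everywhere outside $\Omega_i$. We assume that $a$ is coercive on each $V_i$, with a constant which may depend on $i$. Let $H_iu$ be the minimizer of $a$ on $u+V_i$. An example is a uniformly elliptic symmetric scalar Neumann problem with bounded measurable coefficients on a connected Lipschitz domain, when each $\Omega\setminus\Omega_i$ has positive measure.

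**THEOREM 8.2.** *Under these assumptions, (8.1) holds for $T=H_p\cdots H_1$ in the seminorm $a(\cdot)^{1/2}$, and so does (5.1) when $\hat\Omega_i\supseteq\Omega_i$ for all $i$. For every infinite sequence of subdomains, the iterates $u_k=H_ku_{k-1}$ form a Cauchy sequence in this seminorm. If the spaces which occur infinitely often span a subspace of $\mathcal F$ which is dense in this seminorm, then $a(u_k)\to0$.*

*Proof.* Fix the finitely many subdomains involved, and call a form *good* if the two inequalities hold for it.

(1) Let $b$ be a bounded, coercive, symmetric form on $L^2(\Omega)$, with $b(u,v)\le0$ for nonnegative $u,v$ with disjoint supports. Choose nested finite partitions of $\Omega$ such that each subdomain is a union of cells and the step functions are dense. In the basis of indicator functions, $b$ is represented by a nonsingular symmetric M-matrix, to which Theorems 5.1 and 8.1 apply. The $b$-orthogonal projections onto the step functions supported in $\Omega_i$ converge strongly to the projection onto $L^2(\Omega_i)$. Thus their products converge as well, and $b$ is good.

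(2) Suppose that the forms $b_k$ are good, and that for every $w$ in the domain of a form $b$ we have

$$b_k(w)\to b(w),\qquad b_k(H_i^{(k)}w-H_iw)\to0. \tag{8.2}$$

Here $H_i^{(k)}$ and $H_i$ correspond to $b_k$ and $b$, and (8.2) is assumed for all the subdomains involved. Each $H_i^{(k)}$ is a contraction for $b_k$, and

$$T^{(k)}w-Tw=\sum_{i=1}^pH_p^{(k)}\cdots H_{i+1}^{(k)}\big(H_i^{(k)}-H_i\big)H_{i-1}\cdots H_1w.$$

Hence $b_k(T^{(k)}w-Tw)\to0$, and likewise for $\hat T$. It follows that $b$ is good.

(3) Let $b=a+\varepsilon(\cdot,\cdot)$ with $\varepsilon>0$, and let $L$ be the associated operator. The Yosida approximations

$$b_k(u,v)=k\big(u-k(k+L)^{-1}u,\,v\big),\qquad k\ge\varepsilon,$$

are good by part (1), and they satisfy $b_k(u)\ge\frac\varepsilon2\|u\|^2$. As $k\to\infty$, $b_k(u)$ increases to $b(u)$ if $u\in\mathcal F$, and to infinity otherwise.

Let $h=H_iw$ and $h_k=H_i^{(k)}w=H_i^{(k)}h$. By orthogonality, $b_k(h-h_k)=b_k(h)-b_k(h_k)$. The $h_k$ are bounded in $L^2(\Omega)$. Choose a subsequence which realizes $\liminf b_k(h_k)$ and converges weakly to some $h_*$. Then $h_*=h$ outside $\Omega_i$, and $b_m(h_*)\le\liminf b_k(h_k)$ for each fixed $m$. Thus $h_*\in h+V_i$, and

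$$b(h)\le b(h_*)\le\liminf b_k(h_k).$$

Since $b_k(h)\le b(h)$, we obtain (8.2), and $a+\varepsilon(\cdot,\cdot)$ is good.

(4) Now let $b=a$ and $b_k=a+k^{-1}(\cdot,\cdot)$. With $h$ and $h_k$ defined as before, $a(h_k)\ge a(h)$, so that

$$b_k(h-h_k)=b_k(h)-b_k(h_k)\le k^{-1}\|h\|^2.$$

Hence (8.2) holds, and $a$ is good.

In particular, $a(u_j-u_k)\le5(a(u_j)-a(u_k))$ for $j<k$. Since $a(u_k)$ is nonincreasing, the iterates form a Cauchy sequence. Their limit, in the Hilbert space completion, is orthogonal to every space which occurs infinitely often. This proves the last assertion. ∎

## 9. Symmetric H-matrices

We conclude by relaxing the sign condition, using the doubling construction of Gremban [6]. Write a symmetric matrix as $A=D-W_++W_-$, where $D\ge O$ is its diagonal and $W_\pm\ge O$ have disjoint patterns. Its comparison matrix is $\langle A\rangle=D-W_+-W_-$. If $\langle A\rangle\succeq O$, then $A\succeq O$. This is the case, for example, if $A$ is weakly diagonally dominant.

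**COROLLARY 9.1.** *Let $A$ be symmetric with nonnegative diagonal, and let $\langle A\rangle\succeq O$. Let the subdomain matrices be nonsingular and the local solvers exact. Then Theorems 5.1, 6.1, 7.1, and 8.1 remain valid, with domination understood to mean that $\hat{\mathcal S}$ is obtained from $\mathcal S$ by the operations* (a)–(c) *of Proposition 3.2.*

*Proof.* The sign pattern was used in those theorems only to obtain the inequalities

$$B\preceq2\hat B,\qquad \hat M\preceq M+A,\qquad M\preceq A+qM_{AS},\qquad G^TAG\preceq5B. \tag{9.1}$$

By continuity we may replace $A$ by $A+\varepsilon I$, and so assume that $\langle A\rangle\succ O$. Let

$$\mathcal A=\begin{bmatrix}D-W_+&-W_-\\-W_-&D-W_+\end{bmatrix},\qquad U=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix}.$$

Then $U^T\mathcal AU=\operatorname{diag}(\langle A\rangle,A)$, so that $\mathcal A$ is a nonsingular symmetric M-matrix. Replace each subdomain by the union of its two copies. This preserves $q$, completeness, and the operations (a)–(c), and hence (9.1) holds for $\mathcal A$. Conjugation by $U$ makes every step block diagonal, with the corresponding step for $A$ as its second block. The same is then true of all the matrices in (9.1), and the second blocks give the result. ∎
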